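\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}

\DeclareMathOperator{\CVaR}{CVaR}
\DeclareMathOperator{\Ent}{Ent}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}

\allowdisplaybreaks

\begin{document}

\title{Receding Horizon Games with Shared Risk Constraints: The Price of a Scalar Broadcast}
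\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider agents with linear dynamics and mutually independent disturbances who share a conditional value-at-risk (CVaR) constraint, at level $\eps$, on the sum of their loads. Each agent is willing to broadcast only a scalar tightening term. We construct a convex tightening of this form whose safety margin is at most $5/(1-\eps)$ times the exact one, for any number of agents and any integrable load distributions. The factor improves to $2+o(1)$ as $\eps\to0$. For large neighborhoods, no safe protocol that adds one scalar per agent, computed by a common rule, attains a smaller limit. We then embed the tightening in a receding horizon game whose steady-state equilibrium selects the agents' feedback policies together with their operating points. For i.i.d.\ disturbances of finite variance, decoupled strongly convex costs and a feasible initial state, the closed loop is recursively feasible, meets the risk constraints at every time, and converges in mean square to this equilibrium. Its long-run cost is at most that of any controller with local disturbance feedback, possibly nonlinear and time-varying, that meets the constraints with the shared margins enlarged by the same factor.
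\end{abstract}

\section{Introduction}\label{sec:intro}

Households on a feeder, vehicles at a charging site and processes on a server all draw uncertain loads from a common capacity. Part of that capacity must be held back as a safety margin. If every agent reserves its own worst case, the margin grows linearly with the number of agents. If a small probability of overload is acceptable, independent fluctuations largely cancel and a much smaller margin suffices. However, this smaller margin depends on the distribution of the total load, which is determined by models and controllers that the agents keep to themselves.

Receding horizon games (RHGs) describe self-interested agents that repeatedly plan under shared constraints. For deterministic dynamics, stability has been obtained from potential structure~\cite{hall2022}, monotonicity certificates~\cite{hall2024}, terminal costs~\cite{benenati} and stability filters~\cite{tatarenko}. Patra, Jain and Hota~\cite{patra} treated bounded additive disturbances using the tubes of~\cite{mayne}. In their scheme, each agent broadcasts one number per shared constraint, its worst-case contribution, and these numbers are subtracted from the capacity. They leave chance constraints and risk measures as an open direction for reducing conservatism. This raises the question of how much of the benefit of a probabilistic constraint survives when the agents still broadcast only a scalar.

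The standard convex form of a chance constraint uses the conditional value-at-risk (CVaR)~\cite{rockafellar,nemirovski}. The CVaR of a sum does not split over the summands. Indeed, the monotone statistics that are exactly additive over bounded independent sums are mixtures of entropic risks~\cite{mu}. Bounds that do split include the sum of worst cases, the sum of individual CVaRs, variance bounds, and the Bernstein approximation~\cite{nemirovski}, also called the entropic value-at-risk~\cite{ahmadi}. Each of them can exceed the exact margin by an arbitrarily large factor (Remark~\ref{rem:classical}). Chen and Sim~\cite{chensim} proposed combining CVaR bounds by infimal convolution. Our tightening is such a combination, and our main task is to prove that it is tight for all distributions.

The closest tightness results come from probability theory. Hahn and Klass~\cite{hahn} estimated the tails of i.i.d.\ sums by removing large terms and applying an exponential bound to the rest, an idea that we also use. Lata{\l}a~\cite{latala} and Hitczenko and Montgomery-Smith~\cite{hitczenko} determined moments and tails of the absolute value of an independent sum up to constants, under conditions such as symmetry or positivity. Klass and Nowicki obtained uniformly accurate quantile bounds for symmetric~\cite{klass2007} and arbitrary~\cite{klass2010} summands, with losses in both the magnitude and the probability level. These estimates do not give a convex, additive constraint at a fixed risk level, and they do not identify the best factor for such a constraint.

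We determine this factor in the limit of small risk, and carry the guarantee over to the closed loop. We make three contributions.
\begin{enumerate}
\item We give a convex scalar tightening that is safe for all independent integrable loads. Its margin is at most $\kappa(\eps)$ times the exact CVaR margin, where $\kappa(\eps)\le5/(1-\eps)$ and $\kappa(\eps)\to2$ as $\eps\to0$ (Theorem~\ref{thm:upper}). The factor depends on neither the number of agents nor their distributions.

\item We prove that the limit $2$ is optimal for large neighborhoods among protocols that add one scalar per agent, computed by a common rule (Theorem~\ref{thm:lower}). This holds even for nonconvex rules whose parameters are tuned with full knowledge of all distributions.

\item We formulate an RHG in which the tubes are themselves chosen at equilibrium. Under Assumption~\ref{ass:main} and initial feasibility, we prove recursive feasibility, constraint satisfaction and convergence (Theorem~\ref{thm:loop}). The long-run cost is at most that of every controller with local disturbance feedback that keeps $\kappa(\eps)$ times the required shared margins (Theorem~\ref{thm:perf}).
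\end{enumerate}

\subsubsection*{Notation}
Throughout, $\eps\in(0,1)$ and $L:=\ln(1/\eps)$. We write $a_+:=\max\{a,0\}$, $\|x\|_Q^2:=x^\top Qx$, and $\E[X;A]$ for the expectation of $X$ times the indicator of $A$. Let $\cD$ be the set of random variables $f$ with $0\le f\le1/\eps$ and $\E f=1$. For $f\in\cD$, the entropy $\Ent f:=\E[f\ln f]$ lies in $[0,L]$. The superscript $k|t$ marks a prediction made at time $t$ for time $t+k$.

\section{Problem Formulation}\label{sec:problem}

Each agent $i\in\cA:=\{1,\dots,N\}$ measures and controls the system
\begin{equation}\label{eq:dyn}
x_i^{t+1}=A_ix_i^t+B_iu_i^t+w_i^t
\end{equation}
from a deterministic initial state. It pays the stage cost $l_i(z_i^t)$, where $z_i^t:=(x_i^t,u_i^t)$, and draws the scalar load $y_i^t:=F_ix_i^t+G_iu_i^t$. The agents are the nodes of an undirected graph, and $\cN_i$ consists of $i$ and its neighbors.

For integrable $X$, recall that~\cite{rockafellar,follmer}
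\begin{equation}\label{eq:cvar}
\CVaR_\eps(X)=\min_{q\in\R}\Big\{q+\frac{\E(X-q)_+}{\eps}\Big\}=\max_{f\in\cD}\E[fX].
\end{equation}
Let $\CVaR_0$ denote the essential supremum. CVaR is convex and monotone, commutes with adding constants, and does not increase under conditional expectation. Moreover, $\CVaR_\eps(X)\le b$ implies $\Pb(X>b)\le\eps$. We call
\begin{equation*}
\Delta(X):=\CVaR_\eps(X)-\E X
\end{equation*}
the \emph{exact margin} of $X$. At every time $t$ and for every $i$, we require
\begin{subequations}\label{eq:constraints}
\begin{align}
\CVaR_{\eps_{i,\nu}}(\xi_{i,\nu}^\top z_i^t)&\le c_{i,\nu}\quad\text{for all }\nu,\label{eq:private}\\
\CVaR_\eps\Big(\sum\nolimits_{j\in\cN_i}y_j^t\Big)&\le b_i.\label{eq:shared}
\end{align}
\end{subequations}
The index $\nu$ runs over finitely many private constraints with levels $\eps_{i,\nu}\in[0,1)$, so hard constraints are included. Shared constraints with several rows are treated row by row.

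The next definition describes what the $n$ members of a neighborhood can certify by scalar broadcasts.

\begin{definition}[Scalar Protocol]\label{def:protocol}
A \emph{scalar protocol} is a family $(c_\theta,d_\theta)_{\theta\in\Theta}$, where $c_\theta\in\R$ and $d_\theta(X)\in\R\cup\{+\infty\}$ depends only on the law of $X$. For independent integrable loads $X_1,\dots,X_n$ with sum $S$, it certifies the capacity
\begin{equation}\label{eq:T}
\cT(X_1,\dots,X_n):=\inf_{\theta\in\Theta}\Big\{c_\theta+\sum_{j=1}^nd_\theta(X_j)\Big\}.
\end{equation}
The protocol is \emph{safe} if $\Pb(S>\cT)\le\eps$ for all such loads. Its \emph{price} is the least $\kappa$ for which $\cT-\E S\le\kappa\,\Delta(S)$ for all such loads.
\end{definition}

Thus, the neighborhood agrees on a parameter $\theta$, and agent $j$ broadcasts $d_\theta(X_j)$. The set $\Theta$ is arbitrary, and the family may depend on $n$ and $\eps$. The tightening of~\cite{patra} corresponds to a single pair, with $c=0$ and $d(X)$ the worst case of $X$.

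\begin{problem}\label{prob:main}
Find a safe scalar protocol whose price is as small as possible. Use it to design an RHG that satisfies~\eqref{eq:constraints} in closed loop and converges to a steady-state variational generalized Nash equilibrium (vGNE), without any agent transmitting its dynamics, cost or disturbance model.
\end{problem}

Section~\ref{sec:tightening} needs only independence and integrability. The later sections use the following assumption.

\begin{assumption}\label{ass:main}
The random vectors $w_i^t$ are mutually independent. For each $i\in\cA$,
\begin{enumerate}[label=(\roman*)]
\item the $w_i^t$ are identically distributed over $t$, with zero mean and finite variance,
\item $(A_i,B_i)$ is stabilizable, and
\item $l_i$ is strongly convex with Lipschitz gradient.
\end{enumerate}
\end{assumption}

\section{Scalar Tightening of the Shared Constraint}\label{sec:tightening}

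\subsection{The Protocol}

The common parameter is a number $\tau\ge0$. We set
\begin{equation}\label{eq:d}
c_\tau:=\tau L,\qquad d_\tau(X):=\sup_{f\in\cD}\big\{\E[fX]-\tau\Ent f\big\}.
\end{equation}
The statistic $d_\tau$ is an optimized certainty equivalent~\cite{bental}, and it has been used as a smoothed CVaR in~\cite{levy}. The next lemma collects its basic properties and reduces its evaluation to a one-dimensional problem.

\begin{lemma}[Local Statistic]\label{lem:d}
Let $X$ and $X'$ be integrable.
\begin{enumerate}[label=(\roman*)]
\item The map $(\tau,X)\mapsto d_\tau(X)$ is convex, $d_\tau(X)\ge\E X$, and $d_\tau(X+a)=d_\tau(X)+a$ for $a\in\R$. Furthermore,
\[
|d_\tau(X)-d_{\tau'}(X')|\le L|\tau-\tau'|+\E|X-X'|/\eps.
\]
\item We have $d_0=\CVaR_\eps$. For $\tau>0$, we have $d_\tau(X)\le\tau\ln\E e^{X/\tau}$ and
\begin{equation}\label{eq:oce}
d_\tau(X)=\min_{\eta\in\R}\Big\{\eta+\tau\,\E\,\psi\Big(\frac{X-\eta}{\tau}\Big)\Big\},
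\end{equation}
where $\psi(v):=e^v-1$ for $v\le L$ and $\psi(v):=(1+v-L)/\eps-1$ for $v>L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The supremum in~\eqref{eq:d} is over functions that are linear in $(\tau,X)$, with $0\le f\le1/\eps$ and $0\le\Ent f\le L$, and $f=1$ is admissible. This gives~(i). The first two claims of~(ii) follow from~\eqref{eq:cvar} and the Gibbs inequality $\E[fV]\le\Ent f+\ln\E e^V$.

Next, $\psi(v)$ is the maximum of $fv-f\ln f+f-1$ over $f\in[0,1/\eps]$. Hence the objective in~\eqref{eq:oce} is at least $\E[fX]-\tau\Ent f$ for every $\eta$ and every $f\in\cD$. Equality holds for $f=\min\{e^{(X-\eta)/\tau},1/\eps\}$, with $\eta$ chosen by continuity so that $\E f=1$.
\end{proof}

By~(i), the infimum in~\eqref{eq:T} is attained for this protocol. It can be found by a one-dimensional convex search, in which each agent broadcasts one scalar per round.

\subsection{Upper Bound on the Price}

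We first record how the exact margin limits the correlation of a centered variable with a bounded test function.

\begin{lemma}[Test Functions]\label{lem:test}
Let $\E S=0$, $C:=\CVaR_\eps(S)$ and $D:=C/(1-\eps)$. Every random variable $g$ with values in $[0,1]$ satisfies
\begin{equation*}
\E[gS]\le\begin{cases}C\,\E g,&\text{if }\E g\ge\eps,\\ \eps D,&\text{if }\E g\le\eps.\end{cases}
\end{equation*}
\end{lemma}

\begin{proof}
In the first case, use $g/\E g\in\cD$ in~\eqref{eq:cvar}. In the second, let $\omega:=(1-\E g/\eps)/(1-\E g)\in[0,1]$. Then $g/\eps+\omega(1-g)\in\cD$, so $(1/\eps-\omega)\E[gS]\le C$. Since $C\ge0$ and $1/\eps-\omega\ge(1-\eps)/\eps$, the claim follows.
\end{proof}

We also use Chebyshev's association inequality: if $\varphi$ and $\chi$ are nondecreasing, $\varphi$ is bounded and $\E\chi(X)=0$, then $\E[\varphi(X)\chi(X)]\ge0$. Define
\begin{equation}\label{eq:kappa}
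\begin{aligned}
\gamma_r&:=\frac{L+\ln(2+2L)}{L-\ln r},\qquad 1\le r<1/\eps,\\
\kappa(\eps)&:=\frac{1}{1-\eps}\min\Big\{5,\ \inf_r\Big(2+\frac1r\Big)\gamma_r\Big\}.
\end{aligned}
\end{equation}
The choice $r=L$ shows that $\kappa(\eps)=2+O(\ln L/L)$ as $\eps\to0$. We can now state the main result.

\begin{theorem}[Distribution-Free Tightness]\label{thm:upper}
Let $X_1,\dots,X_n$ be independent and integrable, with sum $S$. The protocol~\eqref{eq:d} satisfies
\begin{equation}\label{eq:main}
\CVaR_\eps(S)\le\cT(X_1,\dots,X_n)\le\E S+\kappa(\eps)\,\Delta(S).
\end{equation}
In particular, it is safe and its price is at most $\kappa(\eps)$.
\end{theorem}

\begin{proof}
Step~1 proves the first inequality. For the second, we truncate the loads and compare the exponential bound for the truncated sum with the exact margin, using an exponential test function capped at one.

\smallskip\noindent
\emph{Step~1 (Safety).}
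Let $f\in\cD$ be a function of $(X_1,\dots,X_n)$ that attains $\CVaR_\eps(S)$ in~\eqref{eq:cvar}, and let $f_j:=\E[f\mid X_j]\in\cD$. By independence, $\Ent f-\sum_j\Ent f_j$ is the relative entropy of the joint law with density $f$ with respect to the product of its marginals. It is therefore nonnegative, and $\sum_j\Ent f_j\le L$. For every $\tau\ge0$, we obtain
\begin{equation*}
\CVaR_\eps(S)=\sum_j\E[f_jX_j]\le\sum_jd_\tau(X_j)+\tau L.
\end{equation*}

\smallskip\noindent
\emph{Step~2 (Truncation).}
By Lemma~\ref{lem:d}(i), we may assume that $\E X_j=0$. All terms in~\eqref{eq:main} are continuous under perturbations that are small in mean. After adding small independent centered Gaussians, we may thus also assume that each $X_j$ has a continuous, strictly increasing distribution function. Let $C:=\Delta(S)>0$ and $D:=C/(1-\eps)$.

For $M>0$, let $a_j$ be the unique solution of $\E\max\{X_j,a_j\}=M$, and let $\pi_j:=\Pb(X_j>a_j)$. As $M$ increases from $0$ to $\infty$, each $\pi_j$ decreases continuously from $1$ to $0$. Fix $M$ so that $\prod_j(1-\pi_j)=1-\eps$, and define
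\begin{equation*}
\beta_j:=\E(X_j-a_j)_+=M-a_j,\quad Y_j:=\min\{X_j,a_j\}+\beta_j.
\end{equation*}
Then $\E Y_j=0$ and $Y_j\le M$. The remainder $X_j-Y_j=(X_j-a_j)_+-\beta_j$ is a centered nondecreasing function of $X_j$, and $\E[f(X_j-Y_j)]\le\beta_j/\eps$ for all $f\in\cD$. Put $Y:=\sum_jY_j$ and $\beta:=\sum_j\beta_j/\eps$. By Lemma~\ref{lem:d}(ii) and independence, for every $\tau>0$,
\begin{equation}\label{eq:split}
\cT\le\beta+\tau L+\tau\ln\E e^{Y/\tau}.
\end{equation}

Let $g$ be the indicator of the event that $X_j>a_j$ for some $j$, so that $\E g=\eps$. Since $X_j$ is centered,
\begin{align*}
\E[gX_j]&=-\E[(1-g)X_j]=\frac{1-\eps}{1-\pi_j}\,\E[X_j;X_j>a_j]\\
&=(1-\eps)\Big(\beta_j+\frac{M\pi_j}{1-\pi_j}\Big).
\end{align*}
Summing over $j$, and using $\sum_j\pi_j\ge\eps$ and $\E[gS]\le\eps C$, gives
\begin{equation}\label{eq:jump}
M+\beta\le D.
\end{equation}

\smallskip\noindent
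\emph{Step~3 (Partial sums).}
Let $Y_I:=\sum_{j\in I}Y_j$ for an index set $I$, and let $g$ be a nondecreasing function of $Y_I$ with values in $[0,1]$. For $j\notin I$, we have $\E[gX_j]=0$. For $j\in I$, association conditional on the other variables gives $\E[g(X_j-Y_j)]\ge0$. Hence
\begin{equation}\label{eq:transfer}
\E[gY_I]\le\E[gS].
\end{equation}
Now let $g$ be the indicator of $\{Y_I>\lambda\}$, where $\lambda>C$. If $\E g\ge\eps$, then~\eqref{eq:transfer} and Lemma~\ref{lem:test} would give $\lambda\le C$. Thus $\E g<\eps$, and the same lemma gives $\E[gY_I]\le\eps D$. Consequently,
\begin{equation}\label{eq:tails}
\begin{gathered}
\Pb(Y_I>\lambda)<\eps,\qquad\Pb(Y_I>\lambda)\le\eps D/\lambda,\\
\E(Y_I-\lambda)_+\le\eps D.
\end{gathered}
\end{equation}

\smallskip\noindent
\emph{Step~4 (Choice of $\tau$).}
Fix $r\in[1,1/\eps)$ and set
\begin{equation*}
\lambda:=C+D/r,\quad\mu:=M+\lambda,\quad h:=\min\{1,e^{(Y-\mu)/\tau}\}.
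\end{equation*}
The mean of $h$ is continuous in $\tau>0$. It tends to $\Pb(Y\ge\mu)<\eps$ as $\tau\to0$, and to $1$ as $\tau\to\infty$. Fix $\tau$ so that $\E h=r\eps$. By Jensen's inequality and $\E Y=0$,
\begin{equation*}
\tau\ln(r\eps)\ge-\E(\mu-Y)_+=-\mu-\E(Y-\mu)_+.
\end{equation*}
Using~\eqref{eq:tails} and $C+\eps D=D$, we obtain
\begin{equation}\label{eq:tau}
\tau(L-\ln r)\le\mu+\eps D=M+D+D/r=:\bar\mu.
\end{equation}

\smallskip\noindent
\emph{Step~5 (The tilted mean).}
Define $\Lambda:=\ln\E e^{Y/\tau}\ge0$ and
\begin{equation*}
m_j:=\frac{\E[Y_je^{Y_j/\tau}]}{\E e^{Y_j/\tau}}\ge0,\qquad m:=\sum_jm_j=\E[Ye^{Y/\tau-\Lambda}].
\end{equation*}
We claim that $m\le\lambda$. Let $W_j:=Y-Y_j$, which is independent of $Y_j$. On the event $\{W_j\le\lambda\}$ we have $Y\le\mu$, so the cap in $h$ is inactive and $h=e^{(W_j-\mu)/\tau}e^{Y_j/\tau}$. Therefore,
\begin{equation*}
\E[hY_j;W_j\le\lambda]=m_j\,\E[h;W_j\le\lambda].
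\end{equation*}
Association conditional on $W_j$ gives $\E[hY_j;W_j>\lambda]\ge0$. With~\eqref{eq:tails}, it follows that
\begin{equation*}
\E[hY_j]\ge m_j\Big(r\eps-\frac{\eps D}{\lambda}\Big)=m_j\,\frac{r\eps C}{\lambda}.
\end{equation*}
On the other hand,~\eqref{eq:transfer} and Lemma~\ref{lem:test} give $\E[hY]\le r\eps C$. Summing over $j$ proves the claim.

\smallskip\noindent
\emph{Step~6 (The constant $5$).}
The density $e^{Y/\tau-\Lambda}$ has entropy $m/\tau-\Lambda\ge0$, so $\tau\Lambda\le m\le\lambda$. For $r=1$, we have $\lambda\le2D$, and~\eqref{eq:tau} reads $\tau L\le M+2D$. By~\eqref{eq:split} and~\eqref{eq:jump},
\begin{equation*}
\cT\le\beta+M+4D\le5D.
\end{equation*}

\smallskip\noindent
\emph{Step~7 (The constant $2$).}
Let $r$ be arbitrary again. We have the pointwise inequality
\begin{equation}\label{eq:pointwise}
e^{Y/\tau}(\mu+\tau-Y)\le(\mu+\tau)e^{\mu/\tau}h+\tau/2.
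\end{equation}
Indeed, for $Y\ge\mu$ the left side is nonincreasing in $Y$, and so is at most $\tau e^{\mu/\tau}$. For $Y<\mu$ we have $e^{\mu/\tau}h=e^{Y/\tau}$, and~\eqref{eq:pointwise} follows from $-Ye^{Y/\tau}\le\tau/e$.

The left side of~\eqref{eq:pointwise} has expectation $e^\Lambda(\mu+\tau-m)\ge\tau e^\Lambda$, because $m\le\lambda\le\mu$. Since $e^\Lambda\ge1$, this gives $\tau e^\Lambda/2\le(\mu+\tau)e^{\mu/\tau}r\eps$. Taking logarithms and using $\mu\le\bar\mu$, we get
\begin{equation*}
\tau(L+\Lambda)\le\bar\mu+\tau\ln\big(2r(1+\bar\mu/\tau)\big).
\end{equation*}
The right side increases with $\tau$. By~\eqref{eq:tau}, it is at most
\begin{equation*}
\bar\mu\Big(1+\frac{\ln r+\ln(2+2L)}{L-\ln r}\Big)=\gamma_r\bar\mu.
\end{equation*}
Finally,~\eqref{eq:split},~\eqref{eq:jump} and $\gamma_r\ge1$ yield
\begin{equation*}
\cT\le\gamma_r(\beta+\bar\mu)\le\gamma_r(2+1/r)D.
\end{equation*}
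Together with Step~6, this proves $\cT\le\kappa(\eps)C$.
\end{proof}

For $n$ loads of variance at most $\sigma^2$, the exact margin is at most $\sigma\sqrt{n/\eps}$. The protocol therefore reserves a margin of order at most $\sqrt n$ at a fixed risk level, even for unbounded loads.

\begin{remark}[Classical Tightenings]\label{rem:classical}
Consider one Bernoulli load with success probability $p\to0$. Its exact margin is $p(1/\eps-1)$. The worst-case margin is $1-p$, a variance bound gives a margin of order $\sqrt p$, and the Bernstein margin is of order at least $1/\ln(1/p)$. For $n$ i.i.d.\ Gaussian loads, the sum of individual CVaRs gives $\sqrt n$ times the exact margin. Thus, none of these four rules has a price bounded over all distributions and all $n$.
\end{remark}

\begin{remark}[Evaluation]\label{rem:evaluation}
Suppose that an agent's load is a finite sum $\sum_k\phi_k^\top w^{t-k}$ plus a constant. The agent may broadcast that constant plus $\sum_kd_\tau(\phi_k^\top w^{t-k})$. Since Theorem~\ref{thm:upper} allows any number of summands,~\eqref{eq:main} still holds with the same factor. The broadcast is then convex in $\tau$ and the coefficients $\phi_k$, and it involves only integrals over a single disturbance.
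\end{remark}

\subsection{Lower Bound on the Price}

The factor two has the same origin as the integrality gap of the knapsack relaxation. Two overloads may each fit within the risk budget $L$ while their joint occurrence does not. We now show that no sum of local messages can detect this in all cases.

\begin{theorem}[Optimality of the Factor Two]\label{thm:lower}
Let $m\ge2$ be an integer and $n\ge m+1$. Every safe scalar protocol for $n$ agents has price at least
\begin{equation}\label{eq:lower}
\frac{2-1/m-\eps^{1/m}-\eps}{1-\eps}.
\end{equation}
Consequently, as $\eps\to0$, the optimal price is $2+O(\ln L/L)$, uniformly over $n\ge1+L/\ln L$.
\end{theorem}

\begin{proof}
Let $U$ and $V$ be independent Bernoulli loads with success probabilities $a>\eps$ and $p>\eps^{1/m}$. Consider three populations of $n$ independent loads, each completed by zero loads. Population~$0$ contains $U$ and one copy of $V$. Population~$1$ contains only $U$. Population~$2$ contains $U$ and $m$ copies of $V$. Let $\cT_0,\cT_1,\cT_2$ be the certified capacities.

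Safety forces $\cT_1\ge1$ because $a>\eps$, and $\cT_2\ge m$ because $p^m>\eps$. The number of occurrences of each law in population~$0$ is the average of its numbers in populations~$1$ and~$2$, with weights $1-1/m$ and $1/m$. The same relation holds for $c_\theta+\sum_jd_\theta(X_j)$, for every $\theta$. Hence
\begin{equation*}
\cT_0\ge(1-1/m)\cT_1+\cT_2/m\ge2-1/m.
\end{equation*}
Taking $q=1$ in~\eqref{eq:cvar} gives $\Delta(U+V)\le1+ap/\eps-a-p$. The price $\kappa$ therefore satisfies
\begin{equation*}
2-1/m-a-p\le\kappa\,(1+ap/\eps-a-p).
\end{equation*}
Letting $a\downarrow\eps$ and $p\downarrow\eps^{1/m}$ proves~\eqref{eq:lower}. For small $\eps$, the choice $m=\lfloor L/\ln L\rfloor$ gives $\eps^{1/m}\le1/L$. The last claim then follows from~\eqref{eq:lower} and Theorem~\ref{thm:upper}.
\end{proof}

The two bounds do not coincide at a fixed risk level. For $\eps=10^{-3}$ and $n\ge5$, the choices $m=4$ and $r=3$ place the optimal price between $1.57$ and $3.9$. Theorem~\ref{thm:lower} does not cover protocols with agent-specific rules or with nonadditive decoding.

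\begin{remark}[Choice of Benchmark]
The CVaR in the definition of the price cannot be replaced by the quantile. Let $\eps<1/2$ and $n\ge2$, and let $X$ be Bernoulli with success probability $3\eps/4$. Its $(1-\eps)$-quantile is zero. Two independent copies exceed zero with probability greater than $\eps$, so a safe protocol must certify at least $1$ for them. By the averaging argument above, it must certify at least $1/2$ for $X$ alone.
\end{remark}

\section{Steady-state vGNE}\label{sec:vgne}

In~\cite{patra}, the tube gains are fixed before the game is played. Since~\eqref{eq:d} is convex in the load, we can let the agents choose their tubes within the game. As in stochastic turnpike theory~\cite{schiessl}, a steady state will be a stationary process.

Extend the i.i.d.\ sequence $w_i^t$ to negative times. Let $\cH_i$ be the Hilbert space of square-integrable functions $z_i=(x_i,u_i)$ of $(w_i^{-1},w_i^{-2},\dots)$. We write $z_i[t]$ for the same function evaluated at $(w_i^{t-1},w_i^{t-2},\dots)$.

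\begin{definition}[Stationary Tube]
A \emph{stationary tube} of agent $i$ is an element $z_i\in\cH_i$ with
\begin{equation}\label{eq:tube}
x_i[1]=A_ix_i+B_iu_i+w_i^0\quad\text{almost surely}.
\end{equation}
The set of stationary tubes that satisfy~\eqref{eq:private} is denoted by $\Pi_i$.
\end{definition}

The set $\Pi_i$ is closed and convex. Any stabilizing affine feedback generates a stationary tube, but nonlinear policies with memory are also allowed. Write $y_i:=F_ix_i+G_iu_i$. In the steady-state game, agent $i$ chooses its tube and the parameter of its neighborhood by solving
\begin{subequations}\label{eq:ss}
\begin{align}
\min_{z_i\in\Pi_i,\ \tau_i\ge0}\ &\E\,l_i(z_i)\\
\text{s.t.}\quad&\tau_kL+\sum_{j\in\cN_k}d_{\tau_k}(y_j)\le b_k,\quad k\in\cN_i.\label{eq:ss_shared}
\end{align}
\end{subequations}
Each agent thus respects every shared constraint in which its load appears. Let $\cZ$ be the set of profiles $(z,\tau)$ that are feasible for all agents.

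\begin{definition}
A profile $(z^*,\tau^*)\in\cZ$ is a \emph{steady-state vGNE} if $\sum_i\E[\nabla l_i(z_i^*)^\top(z_i-z_i^*)]\ge0$ for all $(z,\tau)\in\cZ$.
\end{definition}

\begin{proposition}[Existence and Uniqueness]\label{prop:vgne}
Let Assumption~\ref{ass:main} hold and $\cZ\neq\emptyset$. Then a steady-state vGNE exists and its tubes $z^*$ are unique. Moreover,
\begin{equation}\label{eq:Jstar}
J^*:=\sum_i\E\,l_i(z_i^*)=\min_{(z,\tau)\in\cZ}\sum_i\E\,l_i(z_i).
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:d}, $\cZ$ is closed and convex, hence weakly closed. The variational inequality is the optimality condition of the convex problem~\eqref{eq:Jstar}. Along a minimizing sequence, $z$ is bounded by strong convexity. So is $\tau$, since $0\le\tau_kL\le b_k-\sum_{j\in\cN_k}\E y_j$. A weak limit point is a minimizer, and strong convexity makes $z^*$ unique.
\end{proof}

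\begin{remark}[Information Exchange]
For fixed $\tau$ and multipliers $\rho_k\ge0$ of~\eqref{eq:ss_shared}, the Lagrangian separates over the agents. Agent $j$ minimizes $\E\,l_j(z_j)+\sum_{k\in\cN_j}\rho_kd_{\tau_k}(y_j)$ using only its own model. As in~\cite{patra}, privacy here means that models are not transmitted; repeated broadcasts still carry information about the loads. The local problems are infinite-dimensional in general. Proposition~\ref{prop:vgne} and Theorem~\ref{thm:loop} remain valid if $\Pi_i$ is restricted to a closed convex subset, such as the affine tubes with a given finite memory.
\end{remark}

\section{Tube-Based Reformulation of the RHG}\label{sec:rhg}

The equilibrium tube depends on an infinite past, which is not available at start-up. Agent $i$ therefore runs its conditional mean
\begin{equation}\label{eq:zbar}
\bar z_i^t=(\bar x_i^t,\bar u_i^t):=\E\big[z_i^*[t]\,\big|\,w_i^0,\dots,w_i^{t-1}\big].
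\end{equation}
These disturbances can be recovered from the measured states through~\eqref{eq:dyn}. Since $w_i^t$ is independent of the past, conditioning~\eqref{eq:tube} gives
\begin{equation*}
\bar x_i^{t+1}=A_i\bar x_i^t+B_i\bar u_i^t+w_i^t,\qquad\bar x_i^0=\E x_i^*.
\end{equation*}
We use this recursion to define $\bar x_i^t$ for every realization. With the input $u_i^t=\bar u_i^t+v_i^t$, the offset $s_i^t:=x_i^t-\bar x_i^t$ obeys the disturbance-free dynamics
\begin{equation}\label{eq:offset}
s_i^{t+1}=A_is_i^t+B_iv_i^t.
\end{equation}
The tubes are never reset, which keeps them independent across agents. This follows the indirect feedback idea of~\cite{hewing}.

The offsets may use the slack left by the equilibrium. Let $\cC_i$ be the polyhedron of pairs $\zeta=(s,v)$ with
\begin{equation}\label{eq:Ci}
\xi_{i,\nu}^\top\zeta\le c_{i,\nu}-\CVaR_{\eps_{i,\nu}}(\xi_{i,\nu}^\top z_i^*)\quad\text{for all }\nu,
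\end{equation}
and define
\begin{equation}\label{eq:bbar}
\bar b_k:=b_k-\tau_k^*L-\sum_{j\in\cN_k}d_{\tau_k^*}(y_j^*).
\end{equation}
Feasibility of the vGNE gives $0\in\cC_i$ and $\bar b_k\ge0$. Computing $\bar b_k$ takes one scalar from each member of $\cN_k$.

\subsection{Terminal Ingredients}

We adopt the terminal construction of~\cite{patra}. Choose $Q_i,R_i\succ0$. Let $P_i\succ0$ be the stabilizing solution of the associated discrete algebraic Riccati equation and $K_i$ the optimal gain. With $\Phi_i:=A_i+B_iK_i$, we have
\begin{equation}\label{eq:dare}
P_i=Q_i+K_i^\top R_iK_i+\Phi_i^\top P_i\Phi_i.
\end{equation}
Agent $i$ receives the share $\alpha_i:=\min_{k\in\cN_i}\bar b_k/|\cN_k|$. Its terminal set $\cS_i^f$ consists of all $s$ such that, for every integer $n\ge0$,
\begin{equation*}
(\Phi_i^ns,K_i\Phi_i^ns)\in\cC_i,\qquad(F_i+G_iK_i)\Phi_i^ns\le\alpha_i.
\end{equation*}
This set is closed, convex, invariant under $\Phi_i$, and contains the origin.

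\subsection{Receding Horizon Game}

At time $t$, for a horizon $H\ge1$, agent $i$ solves
\begin{subequations}\label{eq:gnep}
\begin{align}
\min\ \ &\sum_{k=0}^{H-1}\big(\|s_i^{k|t}\|_{Q_i}^2+\|v_i^{k|t}\|_{R_i}^2\big)+\|s_i^{H|t}\|_{P_i}^2\label{eq:gnep_cost}\\
\text{s.t.}\ \ &s_i^{0|t}=s_i^t,\quad s_i^{k+1|t}=A_is_i^{k|t}+B_iv_i^{k|t},\\
&(s_i^{k|t},v_i^{k|t})\in\cC_i,\quad s_i^{H|t}\in\cS_i^f,\label{eq:gnep_priv}\\
&\sum_{j\in\cN_{i'}}\big(F_js_j^{k|t}+G_jv_j^{k|t}\big)\le\bar b_{i'},\quad i'\in\cN_i,\label{eq:gnep_shared}
\end{align}
\end{subequations}
where $k=0,\dots,H-1$. The costs are decoupled and strongly convex. Whenever the game is feasible, its vGNE is therefore the unique minimizer of their sum over the joint feasible set. Apart from its tightened bounds and fixed initial offset,~\eqref{eq:gnep} has the same form as the online game of~\cite{patra}. Algorithm~\ref{alg:main} lists the steps.

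\begin{algorithm}[t]
\caption{Risk-Constrained Receding Horizon Game}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Offline:} Compute a vGNE $(z^*,\tau^*)$ of~\eqref{eq:ss}.
\STATE Broadcast $d_{\tau_k^*}(y_i^*)$ within each $\cN_k$, $k\in\cN_i$.
\STATE Form $\cC_i$, $\bar b_k$, $P_i$ and $\cS_i^f$.
\STATE \textbf{Online, at time $t$:} Measure $x_i^t$, update $\bar z_i^t$, and set $s_i^t=x_i^t-\bar x_i^t$.
\STATE Compute the vGNE of~\eqref{eq:gnep}.
\STATE Apply $u_i^t=\bar u_i^t+v_i^{0|t}$.
\end{algorithmic}
\end{algorithm}

\section{Recursive Feasibility and Closed-Loop Performance}\label{sec:loop}

\subsection{Feasibility and Convergence}

The guarantees on feasibility and risk do not depend on which feasible plan is selected. They therefore also cover online games whose costs depend on the measured states.

\begin{theorem}[Closed-Loop Guarantees]\label{thm:loop}
Let Assumption~\ref{ass:main} hold, let $\cZ\neq\emptyset$, and suppose that~\eqref{eq:gnep} is jointly feasible at $t=0$.
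\begin{enumerate}[label=(\roman*)]
\item \emph{(Feasibility and risk.)} Under any causal measurable selection of jointly feasible plans,~\eqref{eq:gnep} stays feasible for every disturbance realization, and~\eqref{eq:constraints} holds at every time.
\item \emph{(Convergence.)} Under Algorithm~\ref{alg:main}, as $t\to\infty$,
\begin{equation*}
\E\|z_i^t-z_i^*[t]\|^2\to0\ \text{ for all }i,\qquad\sum_i\E\,l_i(z_i^t)\to J^*.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i)} Given a feasible plan at time $t$, shift it by one step and append the input $K_is_i^{H|t}$. By~\eqref{eq:offset}, the shifted plan starts at $s_i^{t+1}$. The definition of $\cS_i^f$ gives~\eqref{eq:gnep_priv} at the appended step. It also gives~\eqref{eq:gnep_shared}, because $\sum_{j\in\cN_k}\alpha_j\le\bar b_k$ for every $k\in\cA$. Thus, the game is feasible at time $t+1$.

Let $\bar y_j^t:=F_j\bar x_j^t+G_j\bar u_j^t$. By~\eqref{eq:gnep_shared}, every realization satisfies
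\begin{equation*}
\sum_{j\in\cN_k}y_j^t\le\bar b_k+\sum_{j\in\cN_k}\bar y_j^t.
\end{equation*}
By independence, the last sum is the conditional expectation of $\sum_{j\in\cN_k}y_j^*[t]$ given all disturbances at times $0,\dots,t-1$. The properties of CVaR, Theorem~\ref{thm:upper} and~\eqref{eq:bbar} now give
\begin{equation*}
\CVaR_\eps\Big(\sum_{j\in\cN_k}y_j^t\Big)\le\bar b_k+\CVaR_\eps\Big(\sum_{j\in\cN_k}y_j^*\Big)\le b_k.
\end{equation*}
The same argument, with~\eqref{eq:Ci} in place of~\eqref{eq:bbar}, proves~\eqref{eq:private}.

\smallskip\noindent
\emph{(ii)} Let $V^t$ be the sum of the costs~\eqref{eq:gnep_cost} at the vGNE. Evaluating the shifted plan and using~\eqref{eq:dare}, we obtain
\begin{equation*}
V^{t+1}\le V^t-\sum_i\big(\|s_i^t\|_{Q_i}^2+\|v_i^t\|_{R_i}^2\big).
\end{equation*}
Since $V^t\ge0$, the deterministic sequence $(s_i^t,v_i^t)$ tends to zero. By stationarity,
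\begin{equation*}
\E\|\bar z_i^t-z_i^*[t]\|^2=\E\big\|\E[z_i^*\mid w_i^{-1},\dots,w_i^{-t}]-z_i^*\big\|^2,
\end{equation*}
which tends to zero by the martingale convergence theorem. As $z_i^t=\bar z_i^t+(s_i^t,v_i^t)$, the first claim follows. The second follows because $z\mapsto\E\,l_i(z)$ is continuous in mean square.
\end{proof}

\subsection{Comparison with All Local Controllers}

We finally compare the RHG with a planner who knows every model and enforces the CVaR constraints directly. A \emph{local controller} specifies each $u_i^t$ as an arbitrary square-integrable function of $(w_i^0,\dots,w_i^{t-1})$. It may be nonlinear and time-varying, and it may be designed using the data and initial states of all agents. Algorithm~\ref{alg:main} yields a local controller, since its offsets are deterministic.

For $\gamma\ge1$, consider the local controllers that satisfy~\eqref{eq:private} and
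\begin{equation}\label{eq:inflated}
\E\sum_{j\in\cN_k}y_j^t+\gamma\,\Delta\Big(\sum_{j\in\cN_k}y_j^t\Big)\le b_k
\end{equation}
for all $k\in\cA$ and $t\ge0$. For $\gamma=1$, this is exactly~\eqref{eq:shared}. Let $\bar J_\gamma$ be the infimum over these controllers of the long-run cost
\begin{equation*}
\liminf_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\sum_i\E\,l_i(z_i^t),
\end{equation*}
with $\bar J_\gamma:=\infty$ if there are none.

\begin{theorem}[Near-Optimality]\label{thm:perf}
Under the hypotheses of Theorem~\ref{thm:loop}, the long-run cost $J^*$ of Algorithm~\ref{alg:main} satisfies
\begin{equation*}
\bar J_1\le J^*\le\bar J_{\kappa(\eps)}.
\end{equation*}
\end{theorem}

\begin{proof}
The first inequality follows from Theorem~\ref{thm:loop}. For the second, take a local controller that is admissible for $\gamma=\kappa(\eps)$ and has finite long-run cost $J$. We turn it into a point of $\cZ$ with cost at most $J$.

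\smallskip\noindent
\emph{Step~1 (Time averaging).}
The pair $z_i^t$ is a function of $(w_i^0,\dots,w_i^{t-1})$. Let $\tilde z_i^t\in\cH_i$ be the same function evaluated at $(w_i^{-t},\dots,w_i^{-1})$. Then $\tilde z^t$ and $z^t$ have the same law, and
\begin{equation*}
\tilde x_i^{t+1}[1]=A_i\tilde x_i^t+B_i\tilde u_i^t+w_i^0.
\end{equation*}
The averages $\hat z_i^T:=\frac1T\sum_{t<T}\tilde z_i^t$ therefore satisfy
\begin{equation}\label{eq:residual}
\hat x_i^T[1]-A_i\hat x_i^T-B_i\hat u_i^T-w_i^0=\frac{\tilde x_i^0[1]-\tilde x_i^T[1]}{T}.
\end{equation}

\smallskip\noindent
\emph{Step~2 (Passing to the limit).}
Restrict $T$ to a sequence along which the average cost tends to $J$. Strong convexity gives $\sum_{t<T}\E\|z_i^t\|^2=O(T)$. Hence $\hat z_i^T$ is bounded in $\cH_i$, and $\E\|x_i^T\|^2=O(T)$ by~\eqref{eq:dyn}. The right side of~\eqref{eq:residual} thus tends to zero in mean square. Along a further subsequence, each $\hat z_i^T$ converges weakly to some $z_i^\circ\in\cH_i$, which satisfies~\eqref{eq:tube}.

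The constraints~\eqref{eq:private} and~\eqref{eq:inflated} define closed convex sets, so they hold for the averages and for their weak limit. In particular, $z_i^\circ\in\Pi_i$. Convexity and weak lower semicontinuity of the cost give $\sum_i\E\,l_i(z_i^\circ)\le J$.

\smallskip\noindent
\emph{Step~3 (Certification).}
The loads $y_j^\circ$ of the limit are independent, because $z_j^\circ\in\cH_j$. By Theorem~\ref{thm:upper} and~\eqref{eq:inflated}, for each $k$ there is $\tau_k\ge0$ with $\tau_kL+\sum_{j\in\cN_k}d_{\tau_k}(y_j^\circ)\le b_k$. Thus $(z^\circ,\tau)\in\cZ$, and~\eqref{eq:Jstar} gives $J^*\le J$.
\end{proof}

The factor $\kappa(\eps)$ multiplies only the shared margins. The mean loads and the private constraints are the same on both sides of the comparison. Controllers in which one agent compensates online for another agent's disturbance lie outside this comparison and may do better.

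\section{Conclusion}\label{sec:conclusion}

For independent loads, a shared CVaR constraint can be enforced by adding scalar broadcasts, with a margin within a distribution-free factor of the exact one. For small risk levels and large neighborhoods, the best such factor tends to two. The protocol that attains this limit is convex, so the agents can choose their tubes within the game. The resulting RHG is competitive with all controllers based on local disturbance feedback, up to the same factor in the shared margins.

Several questions remain open. We have not determined the optimal price at a fixed risk level, and we do not know whether the price of~\eqref{eq:d} is at most two for every $\eps\le1/2$. Our constraints apply to each row and each time separately, and joint constraints would need further ideas. It would also be useful to know how the price changes when the disturbances are dependent or when a few more scalars may be exchanged.

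\begin{thebibliography}{99}

\bibitem{hall2022}
S.~Hall, G.~Belgioioso, D.~Liao-McPherson, and F.~D\"orfler, ``Receding horizon games with coupling constraints for demand-side management,'' in \emph{Proc. IEEE Conf. Decision and Control}, 2022.

\bibitem{hall2024}
S.~Hall, G.~Belgioioso, F.~D\"orfler, and D.~Liao-McPherson, ``Stability certificates for receding horizon games,'' arXiv:2404.12165, 2024.

\bibitem{benenati}
E.~Benenati and S.~Grammatico, ``Linear-quadratic dynamic games as receding-horizon variational inequalities,'' arXiv:2408.15703, 2024.

\bibitem{tatarenko}
T.~Tatarenko and A.~Bemporad, ``Stability filters for receding-horizon games,'' arXiv:2611.02953, 2026.

\bibitem{patra}
D.~Patra, T.~Jain, and A.~R. Hota, ``Robust receding horizon games with additive uncertainty,'' arXiv:2607.04213, 2026.

\bibitem{mayne}
D.~Q. Mayne, M.~M. Seron, and S.~V. Rakovi\'c, ``Robust model predictive control of constrained linear systems with bounded disturbances,'' \emph{Automatica}, vol.~41, no.~2, pp.~219--224, 2005.

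\bibitem{rockafellar}
R.~T. Rockafellar and S.~Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking Finance}, vol.~26, no.~7, pp.~1443--1471, 2002.

\bibitem{nemirovski}
A.~Nemirovski and A.~Shapiro, ``Convex approximations of chance constrained programs,'' \emph{SIAM J. Optim.}, vol.~17, no.~4, pp.~969--996, 2006.

\bibitem{mu}
X.~Mu, L.~Pomatto, P.~Strack, and O.~Tamuz, ``Monotone additive statistics,'' \emph{Econometrica}, vol.~92, no.~4, 2024.

\bibitem{ahmadi}
A.~Ahmadi-Javid, ``Entropic value-at-risk: A new coherent risk measure,'' \emph{J. Optim. Theory Appl.}, vol.~155, pp.~1105--1123, 2012.

\bibitem{chensim}
W.~Chen and M.~Sim, ``Goal-driven optimization,'' \emph{Oper. Res.}, vol.~57, no.~2, pp.~342--357, 2009.

\bibitem{hahn}
M.~G. Hahn and M.~J. Klass, ``Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound,'' \emph{Ann. Probab.}, vol.~25, no.~3, pp.~1451--1470, 1997.

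\bibitem{latala}
R.~Lata{\l}a, ``Estimation of moments of sums of independent real random variables,'' \emph{Ann. Probab.}, vol.~25, no.~3, pp.~1502--1513, 1997.

\bibitem{hitczenko}
P.~Hitczenko and S.~Montgomery-Smith, ``Measuring the magnitude of sums of independent random variables,'' \emph{Ann. Probab.}, vol.~29, no.~1, pp.~447--466, 2001.

\bibitem{klass2007}
M.~J. Klass and K.~Nowicki, ``Uniformly accurate quantile bounds via the truncated moment generating function: The symmetric case,'' \emph{Electron. J. Probab.}, vol.~12, pp.~1276--1298, 2007.

\bibitem{klass2010}
M.~J. Klass and K.~Nowicki, ``Uniformly accurate quantile bounds for sums of arbitrary independent random variables,'' \emph{J. Theoret. Probab.}, vol.~23, 2010.

\bibitem{follmer}
H.~F\"ollmer and A.~Schied, \emph{Stochastic Finance: An Introduction in Discrete Time}, 4th~ed. De Gruyter, 2016.

\bibitem{bental}
A.~Ben-Tal and M.~Teboulle, ``An old-new concept of convex risk measures: The optimized certainty equivalent,'' \emph{Math. Finance}, vol.~17, no.~3, pp.~449--476, 2007.

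\bibitem{levy}
D.~Levy, Y.~Carmon, J.~C. Duchi, and A.~Sidford, ``Large-scale methods for distributionally robust optimization,'' in \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{schiessl}
J.~Schie{\ss}l, R.~Ou, T.~Faulwasser, M.~H. Baumann, and L.~Gr\"une, ``Turnpike and dissipativity in generalized discrete-time stochastic linear-quadratic optimal control,'' \emph{SIAM J. Control Optim.}, 2025.

\bibitem{hewing}
L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, Art.~109095, 2020.

\end{thebibliography}

\end{document}
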